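# On Keeping Derandomized Classifiers Monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing turns a stochastic classifier into a deterministic one with nearly the same aggregate metrics, unless the data has large point masses. It also destroys monotonicity: an applicant may be rejected while a strictly weaker one is accepted. We determine when this can be avoided, for every data distribution and every preorder on the instances. The only obstruction is a large subpopulation with a *general factor*, meaning a fixed score that correlates with every balanced monotone decision. If $\beta^*$ measures this obstruction, then the optimal worst-case error on $m$ metrics lies between $\beta^*/2$ and $O((\beta^*\log m)^{1/3})$, and the upper bound is sharp. For positively associated features, we determine the error up to a logarithmic factor, and its dependence on $m$ is at most doubly logarithmic. For $d$ independent continuous features and $2\le m\le 2^d$, the error is $\Theta(\log\min\{m,d\}/\sqrt d)$. Our main tool is a hash function that is itself monotone.

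## 1 Introduction

Training under fairness or other rate constraints often produces a stochastic classifier, while deployment often calls for a deterministic one. Cotter, Narasimhan and Gupta [1] showed that the conversion is usually cheap. If the classifier's coin flip is replaced by a hash of its input, then aggregate metrics barely move. The only obstruction is a large point mass.

They also observed that a hashed classifier keeps many of the faults of a random one, and asked for deterministic classifiers that are *orderly*. Two of these faults are especially hard to defend:

1. **Dominated applicants can win.** A person may be turned down for a loan while someone who is worse in every respect is approved.
2. **Repeated use still pays.** A rejected applicant can understate their income by a dollar and receive a fresh hash value.

Both are failures of monotonicity. Write $x\preceq x'$ if $x'$ is at least as deserving as $x$, or if $x'$ can pose as $x$. A deterministic classifier that respects this preorder has neither fault. The clusters of [1] are the special case in which $\preceq$ is an equivalence relation. Monotonicity in the features is another, and it is routinely enforced in practice [2, 3]. An ensemble of monotone models is monotone, so in that setting it is the derandomization that does the damage.

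Can the damage be avoided? Sometimes it cannot, even without point masses. With one continuous feature, a monotone deterministic classifier is a threshold. No threshold imitates a fair coin on both the upper and the lower half of the population. We show that a suitable generalization of this example is the only thing that can go wrong.

### 1.1 Related Work

The elimination of randomness on atomless spaces goes back to Dvoretzky, Wald and Wolfowitz [4]. Cotter et al. [1] gave quantitative versions for classifiers, and Noarov and Roth [5] recently obtained optimal deterministic multicalibration. Wu, Chen and Liu [6] use locality-sensitive hashing to preserve individual fairness in expectation over the hash. None of these methods preserves a general order. We require the order to hold for every pair of instances and every draw.

The closest results concern weak learning under the uniform distribution on $\{0,1\}^d$. Blum, Burch and Langford [7] used random monotone DNFs to bound the advantage of an $s$-query learner by $O(\log(sd)/\sqrt d)$. O'Donnell and Wimmer [8] proved that every monotone function has correlation $\Omega(\log d/\sqrt d)$ with a constant, a coordinate, or majority. In our terms, these papers essentially settle the case of a fair coin, uniform bits, and polynomially many (at least $d+2$) metrics.

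Our hash combines random DNFs [7, 9] with min-wise hashing [10, 11]. Other borrowed ideas are credited where they are used.

### 1.2 Contributions

In Section 2, we prove lower and upper bounds in terms of a single parameter, for every distribution and preorder. In Section 3, we show that the lower bound is tight up to a logarithm for every associated distribution. This extends the theorem of [7] from uniform bits to all such distributions. We also compute the parameter for latent Gaussian features, and find the exact order of the error for independent ones. In Section 4, we show that strictly monotone classifiers, such as logistic models, can be derandomized without bias and with far smaller error.

## 2 Monotone Classifiers

Let $\mu$ be a distribution on an instance space $\mathcal X$ with a preorder $\preceq$. On $\mathbb R^d$ we use the coordinatewise order. All sets and functions are assumed measurable. A function $v$ is *monotone* if $x\preceq x'$ implies $v(x)\le v(x')$. An *up-set* is a set with a monotone indicator.

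A stochastic classifier $f:\mathcal X\to[0,1]$ gives the probability of a positive prediction. It is deterministic if its values lie in $\{0,1\}$. Throughout, $x,x'$ inside an expectation are independent draws from $\mu$, and $c,C$ are positive universal constants.

In [1], a metric $E_\ell$ is the expected value of a binary loss $\ell$ on a subset $\mathcal X_\ell$. Hence
$$\mu(\mathcal X_\ell)\big(E_\ell(\hat f)-E_\ell(f)\big)=\mathbb E_x\big[g(x)(\hat f(x)-f(x))\big]$$
for some $g:\mathcal X\to[-1,1]$. Every such $g$ arises, from the zero-one loss with $\Pr\{y=1\mid x\}=(1-g(x))/2$. We therefore call $g$ itself a *metric*, and define
$$\operatorname{err}(\hat f)=\max_{j\le m}\big|\mathbb E_x[g_j(x)(\hat f(x)-f(x))]\big|,\qquad P_m=\sup_f\ \sup_{g_1,\dots,g_m}\ \inf_{\hat f}\ \operatorname{err}(\hat f).$$
Here $f$ ranges over monotone stochastic classifiers, and $\hat f$ over monotone deterministic ones.

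### 2.1 Lower Bound

A monotone deterministic classifier $h$ *splits* a set $S$ of positive mass if $\mathbb E[h\mid S]\in[1/4,3/4]$. Define
$$\beta(S)=\sup_{g:\mathcal X\to[-1,1]}\ \inf_{h\text{ splits }S}\operatorname{Cov}(g,h\mid S),\qquad \beta^*=\sup_S\ \mu(S)\beta(S).$$
These covariances are at most $1/2$, and we set $\beta(S)=1/2$ if nothing splits $S$. When $\beta(S)$ is large, we say that $S$ has a *general factor*. Point masses have one, as do totally ordered sets.

**Theorem 1.** *For every distribution, every preorder and every $m\ge2$, we have $P_m\ge\beta^*/2$.*

*Proof.* In Appendix A.1. □

Taking $S$ to be a point recovers the worst case of the lower bound of [1], up to a factor of two.

### 2.2 Monotone Hashing

A *rule system* is a family of up-sets $(A_z)$ with a $\sigma$-finite measure $\nu$ on the indices, such that $\{(z,x):x\in A_z\}$ is measurable. We write
$$a(x)=\nu\{z:x\in A_z\},\qquad o(x,x')=\nu\{z:x,x'\in A_z\},$$
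and require $a(x)<\infty$. The Jaccard similarity of two instances is
$$J(x,x')=\frac{o(x,x')}{a(x)+a(x')-o(x,x')},$$
with $0/0=0$. The denominator is at least $\max\{a(x),a(x')\}$.

Let rules arrive according to a Poisson process with intensity $\nu(dz)\,dt$ for $t>0$. Let $T(x)$ be the arrival time of the first rule containing $x$. This time is exponential with rate $a(x)$, and it can only decrease as $x$ improves. We use it as a hash:
$$\hat f(x)=\mathbf 1\big\{f(x)>1-e^{-T(x)}\big\}.\tag{1}$$

**Theorem 2.** *If $f$ is monotone, then every draw of (1) is monotone. For any $m$ metrics and any $G\subseteq\mathcal X$,*
$$\mathbb E\operatorname{err}(\hat f)\le \mathbb E_x\min\{|a(x)-1|,|\ln a(x)|\}+\mu(\mathcal X\setminus G)+5\sqrt{\ln(2m)\,\mathbb E_{x,x'}\big[\mathbf 1\{x,x'\in G\}J(x,x')\big]}.$$

*Proof.* In Appendix A.2. □

The first term is a bias, and the last involves a collision probability. If the rules are disjoint clusters of weight one that cover $\mathcal X$, then the bias vanishes. The collision probability is then the sum of the squared cluster masses, as in [1].

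Let $Q_m$ be the infimum over rule systems of $\sup_{f,g_1,\dots,g_m}\mathbb E\operatorname{err}(\hat f)$. Clearly $P_m\le Q_m$. An upper bound on $Q_m$ is the stronger statement, since the hash sees neither the classifier nor the metrics.

### 2.3 Upper Bound

**Theorem 3.** *For every distribution, every preorder and every $m\ge2$,*
$$\beta^*/2\ \le\ P_m\ \le\ Q_m\ \le\ 60\,\big(\beta^*\ln(2m)\big)^{1/3}.$$
*The last bound is sharp up to a constant, even for $P_m$. Precisely, let $\delta=2^{-j}$ with $j\ge1$, and let $r\ge j$ be a power of two. Then there are a distribution on $\mathbb R^2$ and an $m$ with $\ln m=\Theta(r)$ such that $\beta^*\le3\delta^3/r$ and $P_m\ge\delta/14$.*

*Proof.* In Appendix A.3. □

Thus, for any fixed $m\ge2$, the error is small if and only if no large subpopulation has a general factor. Without an order, the corresponding bound is a square root of the largest point mass. With an order, the correct exponent is $1/3$.

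## 3 Association: Two Metrics Are Enough

A distribution is *associated* if $\operatorname{Cov}(v,v')\ge0$ for all bounded monotone $v,v'$. Examples include product distributions [12], ferromagnetic Ising models [13], and Gaussians with nonnegative correlations [14]. For these distributions, subpopulations can be ignored and the cube root disappears.

**Theorem 4.** *Let $\mu$ be associated, and put $\beta=\beta(\mathcal X)$. For every $m\ge2$,*
$$\frac\beta2\ \le\ P_m\ \le\ Q_m\ \le\ C\beta\ln\frac{\ln(2m)}{\beta}.$$
*The right side is read as zero if $\beta=0$.*

*Proof.* In Appendix A.4. □

The lower bound uses two metrics. The upper bound handles $\exp(\operatorname{poly}(1/\beta))$ metrics at the cost of a factor $\log(1/\beta)$, and Theorem 6 shows that this factor is necessary.

The proof has three steps. First, a weak general factor yields a mixture of balanced monotone classifiers whose average is nearly constant. Second, association forces concentration of measure in the distance defined by that mixture. Third, concentration makes hash collisions exponentially rare outside a small set.

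### 3.1 Correlated Features

For latent Gaussian models, a convex quadratic program determines $\beta$ up to a constant.

**Theorem 5.** *Let $z\sim N(0,R)$, where $R$ is a correlation matrix with nonnegative entries. Let $x_i=\varphi_i(z_i)$ for nondecreasing functions $\varphi_i$. Define $\alpha^2=\min_p p^\top Rp$, where $p$ ranges over probability vectors. Then $\beta(\mathcal X)\ge\alpha/200$. If each feature has a threshold that splits $\mathcal X$, then also $\beta(\mathcal X)\le\alpha/2$.*

*Proof.* In Appendix A.5. □

These distributions are associated by [14], so Theorem 4 applies. If all pairwise correlations equal $\varrho$, then $\alpha^2=\varrho+(1-\varrho)/d$. In that case, no number of additional features brings the error below $\sqrt\varrho/400$.

### 3.2 Independent Features

**Theorem 6.** *Let $\mu$ be a product distribution on $\mathbb R^d$, with $d\ge2$ and $2\le m\le2^d$. Suppose that each feature has a threshold of probability exactly $1/2$, as continuous features and fair bits do. Then*
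$$P_m=\Theta\!\left(\frac{\ln\min\{m,d\}}{\sqrt d}\right).$$
*The lower bound holds for every product distribution.*

*Proof.* In Appendix A.6. □

### 3.3 Weak Learning

The *advantage* of a hypothesis $g:\mathcal X\to[-1,1]$ on a target $h$ is $\mathbb E[g(h-1/2)]$. This is the accuracy, minus $1/2$, of predicting $1$ with probability $(1+g)/2$.

**Corollary 1.** *Let $\mu$ be associated, with $\beta=\beta(\mathcal X)>0$. There are three fixed hypotheses such that, on every monotone target, one of them has advantage at least $\beta/3$. Conversely, every learner that sees $s\ge1$ labels, at random or adaptively chosen points, has expected advantage at most $C\beta\ln(2s/\beta)$ on some monotone target.*

*Proof.* For the first claim, use $1$, $-1$, and a nearly optimal $g$ from the definition of $\beta$, and apply (2) in Appendix A.1.

For the second, obtain the target by hashing $f\equiv1/2$. Once the learner's randomness and unlabeled examples are fixed, it has at most $2^s$ possible outputs. Treat these as metrics and apply the bound on $Q_m$ in Theorem 4. □

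## 4 Strictly Monotone Classifiers

Our lower bounds use a constant $f$. If $f$ increases at a definite rate, then its slope can absorb the bias of the hash entirely.

**Theorem 7.** *Let $\mu$ be any distribution on $\mathcal X\subseteq\mathbb R^d$. Let $f:\mathcal X\to(0,1)$ and $w\in[0,\infty)^d$ be such that*
$$\theta(x)=\ln\frac{f(x)}{1-f(x)}-\langle w,x\rangle$$
*is monotone. Then there is a random monotone deterministic classifier $\hat f$, not depending on $\mu$, with $\mathbb E\hat f(x)=f(x)$ for every $x$. For any $m$ metrics,*
$$\mathbb E\operatorname{err}(\hat f)\le10\sqrt{\ln(2m)\,\mathbb E_{x,x'}\exp\Big(-\tfrac14\textstyle\sum_iw_i|x_i-x_i'|\Big)}.$$

*Proof.* In Appendix A.7. □

For logistic regression, $\hat f$ is a random list of accepted and rejected precedents. An applicant goes down the list until they dominate an accepted precedent or are dominated by a rejected one.

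With $d$ fair bits and $w_i=1/\sqrt d$, the error is $O(\sqrt{\ln(2m)})\,e^{-\Omega(\sqrt d)}$. The coin, by comparison, suffers $\Omega(1/\sqrt d)$. Appendix A.8 checks that the exponent is optimal for unbiased methods, up to a factor of $\log d$.

## 5 Conclusions and Future Work

General factors play the role for monotone classifiers that point masses play for unrestricted ones. Where a general factor is present, one must in the worst case give up determinism, monotonicity, or some of the metrics. Where none is present, one monotone hash serves every classifier.

Two questions remain open. First, our rule systems are explicit for latent Gaussian features and in Theorem 7, but in general they come from a separation argument. It would be useful to learn them efficiently from data. Second, $P_m$ is a worst case over $f$, and we have not characterized the best error for each individual classifier.

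## Appendix

## A Proofs

We write $L=\ln(2m)$ and $\operatorname{dev}(v)=\mathbb E|v-\mathbb Ev|$.

### A.1 Lower Bound

*Proof of Theorem 1.* Fix $S$ and $g$. Take $f\equiv1/2$ and the two metrics $\mathbf 1_S$ and $g\mathbf 1_S$. Let $h$ be monotone and deterministic.

If $h$ does not split $S$, then the first metric gives $\operatorname{err}(h)>\mu(S)/4\ge\mu(S)\beta(S)/2$. If it does split $S$, we use
$$\operatorname{Cov}(g,h\mid S)=\mathbb E[g(h-\tfrac12)\mid S]-\mathbb E[g\mid S]\,\mathbb E[h-\tfrac12\mid S].\tag{2}$$
The right side is at most $2\operatorname{err}(h)/\mu(S)$. Take the infimum over $h$, and then the supremum over $g$ and $S$. □

### A.2 Monotone Hashing

The following lemma does not require the rules to be up-sets.

**Lemma 1.** *Let $T_1,\dots,T_r$ be the first-arrival times of $r$ independent rule processes, with similarities $J_1,\dots,J_r$. Let $\hat f(x)\in\{0,1\}$ be a function of $(x,T_1(x),\dots,T_r(x))$. Put $V_j=\mathbb E_x[\mathbf 1_G(x)g_j(x)(\hat f(x)-\mathbb E\hat f(x))]$. Then*
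$$\mathbb E\|V\|_\infty^2\le25\,rL\sum_{s=1}^r\mathbb E_{x,x'}\big[\mathbf 1\{x,x'\in G\}J_s(x,x')\big].$$

*Proof.* Give each arrival an independent uniform color from $[N]$. Let $\Pi_k$ collect the arrivals of color $k$ from all $r$ processes. The $\Pi_k$ are independent. Let $V^{(k)}$ be the value of $V$ after replacing $\Pi_k$ by an independent copy. Then $V$ is the sum of the martingale differences
$$D_k=\mathbb E[V-V^{(k)}\mid\Pi_1,\dots,\Pi_k].$$

For $q\ge2$, the function $\Psi=\|\cdot\|_q^2$ satisfies
$$\Psi(y+y')\le\Psi(y)+\langle\nabla\Psi(y),y'\rangle+(q-1)\Psi(y')$$
(see [15]). Applying this to each increment, with $q=\max\{2,2\ln m\}$, gives
$$\mathbb E\|V\|_\infty^2\le(q-1)m^{2/q}\sum_k\mathbb E\|D_k\|_\infty^2\le2eL\sum_k\mathbb E\|V-V^{(k)}\|_\infty^2.$$

Let $W_{s,k}$ be the mass of those $x\in G$ whose first arrival in process $s$ has color $k$. Let $W'_{s,k}$ be the same quantity after the replacement. The time $T_s(x)$ can change only if $x$ is counted in one of these two masses. Therefore
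$$\|V-V^{(k)}\|_\infty\le\sum_s(W_{s,k}+W'_{s,k}),\qquad \mathbb E\|V-V^{(k)}\|_\infty^2\le4r\sum_s\mathbb EW_{s,k}^2.$$

Finally, $\sum_k\mathbb EW_{s,k}^2$ is the probability that $x,x'\in G$ and that their first arrivals have the same color. These arrivals coincide with probability $J_s(x,x')$, and distinct arrivals share a color with probability $1/N$. Let $N\to\infty$ and use $8e\le25$. □

*Proof of Theorem 2.* Both $f$ and $-T$ are monotone, so $\hat f$ is monotone.

If $a=a(x)>0$, then $\mathbb E\hat f(x)=1-y^a$ with $y=1-f(x)$. The derivative of $y^a$ with respect to $\ln a$ has magnitude at most $1/e$. Hence $|y^a-y|\le|\ln a|$, which is at most $a-1$ when $a\ge1$. When $a<1$, concavity gives $0\le y^a-y\le1-a$. When $a=0$, the bias is at most $1=|a-1|$.

This bounds the bias by the first term of the theorem. The fluctuation outside $G$ is at most $\mu(\mathcal X\setminus G)$. Lemma 1 with $r=1$ bounds the fluctuation inside $G$. □

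### A.3 Upper Bound

**Lemma 2.** *Let $\mathcal C\subseteq L^1(\mu)$ and $0\le t<t'$. Suppose that for every metric $g$ there is a $v\in\mathcal C$ with $\mathbb E[gv]\le t$. Then some finite convex combination of members of $\mathcal C$ has $L^1$ norm less than $t'$.*

*Proof.* Otherwise, the convex hull of $\mathcal C$ misses the open ball of radius $t'$. The Hahn–Banach theorem then gives a $g$ with $\|g\|_\infty=1$ and $\mathbb E[gv]\ge t'$ for all $v\in\mathcal C$. This is a contradiction. □

*Proof of Theorem 3, upper bound.* Fix $b>\beta^*$ and let $\delta=(bL)^{1/3}$. Since $Q_m\le1$, we may assume $\delta\le1/2$. Put $p=b/\delta=\delta^2/L$, so that $2b\le p<1$.

Given a metric $g$, we find a small up-set on which the mean of $g$ is not much above its overall mean. Start with $S_0=\mathcal X$. While $\mu(S_k)>p$, we have
$$\beta(S_k)<b/\mu(S_k)\le1/2.$$
So some $h$ splits $S_k$ with $\operatorname{Cov}(g,h\mid S_k)<b/\mu(S_k)$. The set $S_{k+1}=S_k\cap\{h=1\}$ is an up-set, and
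$$\mathbb E[g\mid S_{k+1}]-\mathbb E[g\mid S_k]=\frac{\operatorname{Cov}(g,h\mid S_k)}{\mathbb E[h\mid S_k]}\le\frac{4b}{\mu(S_k)}.$$
Each step multiplies the mass by a factor in $[1/4,3/4]$. We therefore stop at an up-set $A$ with $0<\mu(A)\le p$ and
$$\mathbb E[g\mid A]-\mathbb Eg\le\frac{4b}p\sum_{i\ge0}(3/4)^i=16\delta.$$

Apply Lemma 2 to the functions $\mathbf 1_A/\mu(A)-1$. It gives up-sets $A_i$ of mass at most $p$, and probabilities $\pi_i$, such that
$$a=\sum_i\frac{\pi_i}{\mu(A_i)}\mathbf 1_{A_i}\qquad\text{satisfies}\qquad\mathbb E|a-1|\le17\delta.$$
Use the rules $A_i$ with weights $\pi_i/\mu(A_i)$, and let $G=\{a\ge1/2\}$. Then $\mu(\mathcal X\setminus G)\le34\delta$. On $G\times G$ we have $J\le2o$, and $\mathbb E\,o(x,x')=\sum_i\pi_i\mu(A_i)\le p$. Theorem 2 now gives
$$Q_m\le51\delta+5\sqrt{2pL}\le60\delta.$$
Let $b\downarrow\beta^*$. □

*Proof of Theorem 3, sharpness.* Let $n=r/\delta^3$. Let $\mu$ be uniform on the $2n$ points
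$$x_i^-=(i,-i),\qquad x_i^+=(i+1,1-i),\qquad i\in[n].$$
The only relations between distinct points are $x_i^-\preceq x_k^+$ for $|i-k|\le1$.

*Bounding $\beta^*$.* If $|S|<12$, then $\mu(S)\beta(S)\le3/n$. Suppose that $|S|\ge12$. Define two monotone classifiers:

- $h_k$ accepts $x_i^-$ for $i>k$, and $x_i^+$ for $i\ge k$;
- $h_k'$ accepts $x_i^-$ for $i\le k$, and $x_i^+$ for $i\le k+1$.

Then $h_k+h_k'-1$ is the indicator of at most two points. Increasing $k$ by one removes at most two points from $h_k$. So for some $k$, the number of points of $S$ accepted by $h_k$ is within one of $|S|/2$.

For this $k$, both classifiers split $S$. Their conditional covariances with any metric sum to at most $4/|S|$. Thus $\mu(S)\beta(S)\le1/n$, and $\beta^*\le3/n$.

*Bounding $P_m$.* Divide the lower points into $M=r/\delta^2$ equal consecutive blocks, and divide the blocks into $r$ equal groups. Take a four-wise independent family of $M^4$ sign vectors $\sigma\in\{\pm1\}^M$, obtained from polynomials of degree at most three over the field with $M$ elements.

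For each $\sigma$ and each $\tau\in\{\pm1\}^r$, include the metric that equals $\tau_l\sigma_k$ on block $k$ of group $l$, and zero on the upper points. Also include $g_0(x_i^\pm)=\pm1$. Then $m=1+2^rM^4$, so $\ln m=\Theta(r)$.

Take $f\equiv1/2$ and a monotone deterministic $h$. We may assume that its error on $g_0$ is at most $\delta/8$. Then at most $M/4$ indices satisfy $h(x_i^+)>h(x_i^-)$. Whenever $h(x_i^-)\ne h(x_{i+1}^-)$, one of $i$ and $i+1$ is such an index. So $h$ changes value at most $M/2$ times along the lower points, and it is constant on at least $M/2$ blocks.

Let $y_k$ be the average of $2h-1$ on block $k$, and let $y^{(l)}$ be the restriction of $y$ to group $l$. Then $\|y\|_2^2\ge M/2$ and $\|y^{(l)}\|_2\le1/\delta$. The second and fourth moments of $\langle\sigma,y^{(l)}\rangle$, with Hölder's inequality, give
$$\mathbb E_\sigma|\langle\sigma,y^{(l)}\rangle|\ge\|y^{(l)}\|_2/\sqrt3\ge\delta\|y^{(l)}\|_2^2/\sqrt3.$$
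Choosing the best $\tau$ for each $\sigma$, we get
$$\operatorname{err}(h)\ge\frac1{4M}\,\mathbb E_\sigma\sum_l|\langle\sigma,y^{(l)}\rangle|\ge\frac{\delta}{8\sqrt3}\ge\frac\delta{14}.\qquad\square$$

### A.4 Association

Let $\mu$ be associated. Suppose that $h_1,\dots,h_n$ split $\mathcal X$, that $\pi$ is a probability vector, and that $F=\sum_i\pi_ih_i$ has $\operatorname{dev}(F)\le b$. Define the pseudometric
$$\rho(x,x')=\sum_i\pi_i|h_i(x)-h_i(x')|.$$
We first show that $\mu$ is concentrated with respect to $\rho$. The device of dominating a function by a monotone one is due to Newman [16].

**Lemma 3.** *If $|v(x)-v(x')|\le K\rho(x,x')$ for all $x,x'$, then $\operatorname{dev}(v)\le2Kb$.*

*Proof.* If $x\preceq x'$, then $\rho(x,x')=F(x')-F(x)$. Hence both functions $v_\pm=KF\pm v$ are monotone. So is $s=\operatorname{sign}(v_+-\mathbb Ev_+)$. Association gives $\operatorname{Cov}(v_-,s)\ge0$, and therefore
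$$\operatorname{dev}(v_+)=\operatorname{Cov}(v_+,s)\le\operatorname{Cov}(v_++v_-,s)=2K\operatorname{Cov}(F,s)\le2Kb.$$
The same bound holds for $v_-$, and $v=(v_+-v_-)/2$. □

Next, we show that most instances have exponentially little mass near them.

**Lemma 4.** *Let $\lambda>0$ satisfy $\lambda b\le1/80$, and put $\kappa(x)=\mathbb E_{x'}e^{-\lambda\rho(x,x')}$. Then $\kappa(x)\le e^{-\lambda/10}$ outside a set of mass at most $20b$.*

*Proof.* The function $\psi=-\lambda^{-1}\ln\kappa$ is 1-Lipschitz with respect to $\rho$. Define the probability measures
$$\gamma_x(dx')=\frac{e^{-\lambda\rho(x,x')}}{\kappa(x)}\,\mu(dx'),$$
and the smoothed classifiers $v_i(x)=\int h_i\,d\gamma_x$.

By the triangle inequality, $d\gamma_x/d\gamma_y\ge e^{-2\lambda\rho(x,y)}$. So $\gamma_x$ and $\gamma_y$ are within total variation distance $2\lambda\rho(x,y)$, and each $v_i$ is $2\lambda$-Lipschitz. By Lemma 3, $\operatorname{dev}(v_i)\le4\lambda b\le1/20$.

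Since $h_i$ splits $\mathcal X$, its $L^1$ distance from every constant is at least $1/4$. Hence
$$\mathbb E|h_i-v_i|\ge1/4-1/20=1/5.$$
On the other hand,
$$\sum_i\pi_i|h_i(x)-v_i(x)|\le\int\rho(x,x')\,\gamma_x(dx')=\psi(x)-\frac{\mathrm{KL}(\gamma_x\,\|\,\mu)}{\lambda}\le\psi(x).$$
It follows that $\mathbb E\psi\ge1/5$. Lemma 3 also gives $\operatorname{dev}(\psi)\le2b$. By Markov's inequality, $\mu\{\psi<1/10\}\le20b$. □

*Proof of Theorem 4.* The lower bound follows from Theorem 1. The upper bound is trivial if $\beta\ln(L/\beta)\ge1/1600$. Otherwise, take $b$ slightly larger than $\beta$, so that $\lambda=20\ln(L/b)$ satisfies $\lambda b\le1/80$.

Apply Lemma 2 to the functions $h-\mathbb Eh$, where $h$ splits $\mathcal X$. This gives classifiers $h_i$ and probabilities $\pi_i$ with $\operatorname{dev}(F)\le b$.

For each $I\subseteq[n]$, define a rule and its weight by
$$A_I=\{x:h_i(x)=1\text{ for all }i\in I\},\qquad\nu(I)=e^{-2\lambda\mathbb EF}\prod_{i\in I}(e^{2\lambda\pi_i}-1).$$
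Summing over subsets gives
$$a(x)=e^{2\lambda(F(x)-\mathbb EF)},\qquad o(x,x')=\exp\Big(2\lambda\sum_i\pi_i\min\{h_i(x),h_i(x')\}-2\lambda\mathbb EF\Big).$$
Consequently $\mathbb E|\ln a|\le2\lambda b$, and
$$J(x,x')\le\frac{o(x,x')}{\sqrt{a(x)a(x')}}=e^{-\lambda\rho(x,x')}.$$
Apply Theorem 2 with $G=\{\kappa\le e^{-\lambda/10}\}$. By Lemma 4,
$$Q_m\le2\lambda b+20b+5\sqrt L\,e^{-\lambda/20}\le65\,b\ln(L/b).$$
Let $b\downarrow\beta$. □

### A.5 Correlated Features

We use two standard Gaussian facts (see [17, Chapter 11]):

- Functions of two standard normals with correlation $\varrho\ge0$ have correlation at most $\varrho$.
- The $t$-neighborhood of a set of standard Gaussian measure $\Phi(q)$ has measure at least $\Phi(q+t)$, where $\Phi$ is the normal distribution function.

*Proof of Theorem 5.* Let $p$ attain the minimum, and note that $d^{-1/2}\le\alpha\le1$.

For the upper bound, let $h_i$ be a splitting threshold on feature $i$. Then $\operatorname{Cov}(h_i,h_k)\le R_{ik}/4$, so $\sum_ip_ih_i$ has standard deviation at most $\alpha/2$. For every metric $g$, some $h_i$ therefore has $\operatorname{Cov}(g,h_i)\le\alpha/2$.

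For the lower bound, optimality of $p$ gives $(Rp)_i\ge\alpha^2$ for every $i$. Put $Y=\langle p,z\rangle/\alpha$, which is standard normal. We can write
$$z=vY+B\xi,$$
where $\xi$ is a standard Gaussian vector independent of $Y$. Here $v=Rp/\alpha$ has all entries at least $\alpha$, and the rows of $B$ have norm at most one.

Take $g(x)=\mathbb E[\operatorname{sign}Y\mid x]$. Let $h$ split $\mathcal X$, and define $A_y=\{\xi:h(\varphi(vy+B\xi))=1\}$. Its Gaussian measure $r(y)$ is nondecreasing in $y$, so
$$\operatorname{Cov}(g,h)=\mathbb E[\operatorname{sign}(Y)\,r(Y)]=\mathbb E|r(Y)-r(0)|.$$
If $r(0)\notin[1/8,7/8]$, then this is at least $|\mathbb Eh-r(0)|\ge1/8$.

Otherwise, $r(0)=\Phi(q)$ with $|q|\le1.16$. Moving $\xi$ by at most $\alpha$ lowers no coordinate of $B\xi$ by more than $\alpha$. So $A_1$ contains the $\alpha$-neighborhood of $A_0$, and
$$r(1)-r(0)\ge\Phi(q+\alpha)-\Phi(q)\ge0.038\,\alpha.$$
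Multiplying by $\Pr\{Y\ge1\}>0.158$ completes the proof. □

### A.6 Independent Features

*Proof of Theorem 6, upper bound.* If $m^3>d$, the bound follows from Theorems 4 and 5. Assume that $m^3\le d$.

*Reduction to a fair coin.* We use the bit-by-bit rounding of [18]. Suppose that the coin $f\equiv1/2$ can be matched within $\delta$ on any $m$ metrics. Given a monotone $f$, start from $f_n=2^{-n}\lfloor2^nf\rfloor$.

For $k=n,\dots,1$, let $O$ be the set on which $2^kf_k$ is odd. Choose a monotone $h$ that matches the coin on the metrics $g_j\mathbf 1_O$, and set
$$f_{k-1}=f_k+2^{1-k}\mathbf 1_O\,(h-\tfrac12).$$
This moves each odd multiple of $2^{-k}$ to an adjacent even multiple. Distinct values cannot cross, and ties are broken monotonically, so $f_{k-1}$ is monotone. The deterministic classifier $f_0$ has error at most $2\delta+2^{-n}$, and $n$ is arbitrary.

*Matching the coin.* The tribes function of Ben-Or and Linial [17, Section 4.2], padded to $m$ bits, is monotone. Its mean lies in $[1/2-O(\ln m/m),1/2]$, and its degree-one Fourier coefficients are $O(\ln m/m)$. Accept maximal rejected points one at a time until the mean is exactly $1/2$. This preserves monotonicity and the coefficient bound. Apply the resulting function to the median indicators of a uniformly random set $I$ of $m$ features.

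Let $\widehat g_j(S)$ be the Fourier coefficients of $g_j$ with respect to all $d$ median indicators, so that $\sum_S\widehat g_j(S)^2\le1$. The error on $g_j$ is at most $C\ln m\cdot Y_j+Z_j$, where
$$Y_j=\frac1m\sum_{i\in I}|\widehat g_j(\{i\})|,\qquad Z_j^2=\sum_{S\subseteq I,\ |S|\ge2}\widehat g_j(S)^2.$$
We have $\mathbb EY_j\le d^{-1/2}$, $\operatorname{Var}Y_j\le1/(md)$, and $\mathbb EZ_j^2\le(m/d)^2$. Hence
$$\mathbb E\max_jY_j\le2d^{-1/2},\qquad\mathbb E\max_jZ_j\le m^{3/2}/d\le d^{-1/2}.$$
Some $I$ therefore achieves $\delta=O(\ln m/\sqrt d)$. □

For the lower bound, write $x$ as a coordinatewise nondecreasing function of a uniform $u\in[0,1]^d$. A metric $g(u)$ can be replaced by $\mathbb E[g(u)\mid x]$, so it suffices to work with $u$. We write $\operatorname{Cov}_i$ for covariance over $u_i$ alone, and $\operatorname{clip}$ for truncation to $[-1,1]$.

**Lemma 5.** *Let $\xi:[0,1]\to\mathbb R$ be nondecreasing with mean zero, and let $\Gamma\subseteq[d]$. Suppose that $B\ge\sup|\xi|$ and $B^2\ge2|\Gamma|\,\mathbb E\xi^2$. Put*
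$$g=\operatorname{clip}\Big(\frac1{4B}\sum_{i\in\Gamma}\xi(u_i)\Big),\qquad S_i=\sum_{l\in\Gamma,\ l<i}\xi(u_l).$$
*Then every monotone classifier $h$ satisfies*
$$\sum_{i\in\Gamma}\mathbb E\big[\operatorname{Cov}_i(h,\xi(u_i))\,\mathbf 1\{|S_i|\le2B\}\big]\le8B\operatorname{Cov}(h,g).$$

*Proof.* Let $u'$ be an independent copy of $u$. Decomposing $h$ and $g$ into martingale differences gives
$$\operatorname{Cov}(h,g)=\sum_i\mathbb E\operatorname{Cov}_i\big(h(u),\,g(u_{\le i},u'_{>i})\big).$$
Every covariance on the right is nonnegative, since both functions are nondecreasing in $u_i$.

By Chebyshev's inequality, $|\sum_{l\in\Gamma,\,l>i}\xi(u_l')|\le B$ with probability at least $1/2$. If this event occurs and $|S_i|\le2B$, then no clipping takes place. For $i\in\Gamma$, the covariance then equals $\operatorname{Cov}_i(h,\xi(u_i))/(4B)$. □

The next proof is a localized form of the hypercontractive argument of [19, 20], applied to binary digits as in [21, 22].

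*Proof of Theorem 6, lower bound.* Let $k=\min\{m-2,d\}$. If $k$ is below a sufficiently large constant, then Theorems 1 and 5 suffice. Assume that $k$ is large.

*The metrics.* Put $n=\lceil\log_2d\rceil$, and define
$$\psi(t)=\sum_{j=1}^n\big(\mathbf 1\{t>1-2^{-j}\}-\mathbf 1\{t<2^{-j}\}\big).$$
Then $\mathbb E\psi=0$ and $\mathbb E\psi^2\le6$. Partition $[d]$ into $k$ groups of size at most $2d/k$. We use $k+2$ metrics:

- the constant $1$;
- for each group, the metric of Lemma 5 with $\xi(t)=\operatorname{sign}(t-1/2)$ and $B=B_1:=2k^{1/6}\sqrt{d/k}$;
- the metric of Lemma 5 with $\Gamma=[d]$, $\xi=\psi$ and $B=B_2:=K\sqrt d$, where $K$ is a large constant.

Suppose that $h$ matches the fair coin with error $\varepsilon$. We may assume that $\varepsilon\le\ln k/\sqrt d$. By (2), its covariance with each metric is at most $2\varepsilon$.

*Each feature has little influence.* With the other features fixed, $h$ is a threshold in $u_i$. Let $t_i$ be the probability of its rarer value. Then
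$$\operatorname{Cov}_i(h,\operatorname{sign}(u_i-\tfrac12))=t_i,\qquad\operatorname{Cov}_i(h,\psi(u_i))=\sum_{j\le n}\min\{t_i,2^{-j}\}.$$
Lemma 5 for the group containing $i$, together with Chebyshev's inequality, gives
$$\mathbb Et_i\le16B_1\varepsilon+\frac{2d/k}{4B_1^2}\le\tfrac12k^{-1/4}.$$

*The total influence is large.* For $e=(i,j)$, let $u^e$ be $u$ with the $j$th binary digit of $u_i$ flipped. Put $D_ev(u)=(v(u)-v(u^e))/2$. Given the other features, this flip changes $h$ with probability at most $2\min\{t_i,2^{-j}\}$.

Define a cutoff $\omega$ and a localized classifier $v$ by
$$M=\frac1{B_2}\max_i\Big|\sum_{l\le i}\psi(u_l)\Big|,\qquad\omega=\min\{1,(2-M)_+\},\qquad v=(h-\tfrac12)\,\omega.$$
Kolmogorov's inequality gives $\Pr\{M>1\}\le6/K^2$. Hence $\operatorname{Var}v\ge1/8$ when $K$ and $k$ are large.

Applying the flip bound to each threshold in $\psi$ gives $\|\psi(u_i)-\psi(u_i^e)\|_2=O(j2^{-j/2})$. Therefore
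$$\sum_e\|D_e\omega\|_2^2\le C/K^2.$$

In the Walsh basis of the binary digits, define the norm
$$\|\phi\|_*^2=\sum_S\frac{\widehat\phi(S)^2}{\max\{1,|S|\}}.$$
Then $\|\phi\|_*\le\|\phi\|_2$ and $\operatorname{Var}v=\sum_e\|D_ev\|_*^2$.

Let $q_e=\Pr\{h(u)\ne h(u^e),\ M<2\}$, so that $q_e\le k^{-1/4}$. The function $\phi=\omega D_eh$ is bounded by one and supported on a set of mass $q_e$. Hypercontractivity [17, Chapter 9] states that $\sum_{|S|\le l}\widehat\phi(S)^2\le3^l\|\phi\|_{4/3}^2$. Taking $l=\lfloor(\log_3k)/16\rfloor$, we get
$$\|\omega D_eh\|_*^2\le3^lq_e^{3/2}+q_e/l\le Cq_e/\ln k.$$
Since $D_ev=\omega D_eh+(h(u^e)-\tfrac12)D_e\omega$, it follows that
$$\frac18\le\frac C{\ln k}\sum_eq_e+\frac C{K^2}.$$
For a large enough constant $K$, this gives $\sum_eq_e\ge c\ln k$.

*The last metric detects it.* The digits with $j>n$ contribute at most $2d2^{-n}\le2$ to $\sum_eq_e$. For the remaining digits, note that $M<2$ implies $|\sum_{l<i}\psi(u_l)|\le2B_2$, an event that does not depend on $u_i$. Lemma 5 therefore gives
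$$c\ln k\le\sum_eq_e\le2+32K\sqrt d\,\varepsilon.$$
Thus $\varepsilon=\Omega(\ln k/\sqrt d)$. □

### A.7 Strictly Monotone Classifiers

*Proof of Theorem 7.* Ignore the coordinates with $w_i=0$ when defining rules. We use two independent processes.

The first has rules $\{x:x\ge z\}$ and measure $\prod_i\frac{w_i}2e^{w_iz_i/2}\,dz_i$. Its first-arrival time $T_+(x)$ is nonincreasing in $x$ and has rate $e^{\langle w,x\rangle/2}$.

The second has rules $\{x:x\le z\}$ and measure $\prod_i\frac{w_i}2e^{-w_iz_i/2}\,dz_i$. Its first-arrival time $T_-(x)$ is nondecreasing in $x$ and has rate $e^{-\langle w,x\rangle/2}$.

The classifier
$$\hat f(x)=\mathbf 1\{T_+(x)<e^{\theta(x)}T_-(x)\}$$
is therefore monotone. Comparing the two exponential times gives
$$\mathbb E\hat f(x)=\frac{e^{\langle w,x\rangle/2}}{e^{\langle w,x\rangle/2}+e^{-\langle w,x\rangle/2-\theta(x)}}=f(x).$$
For each process,
$$J(x,x')\le\frac{o(x,x')}{\sqrt{a(x)a(x')}}=\exp\Big(-\tfrac14\sum_iw_i|x_i-x_i'|\Big).$$
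Lemma 1, with $r=2$ and $G=\mathcal X$, completes the proof. □

### A.8 Sanity Check

We verify that the exponent in Theorem 7 has nearly the right order. Let $f$ be a logistic model with weights $w\ge0$ on $d$ fair bits, and put $s=\mathbb E[f(1-f)]$. Let $h$ be any random monotone deterministic classifier with $\mathbb Eh(x)=f(x)$ for all $x$. Parseval's identity gives $\sum_S\operatorname{Var}\widehat h(S)=s$.

The increments of $h$ along each coordinate are zero or one, so they equal their squares. Hence
$$\mathbb E\sum_S|S|\,\widehat h(S)^2=\frac14\sum_i\mathbb E\big[f(x^{i\to1})-f(x^{i\to0})\big]\le\frac{\|w\|_1}{16}.$$
With $k=\lfloor\|w\|_1/(8s)\rfloor$, at least $s/2$ of the variance therefore lies on sets of size at most $k$. There are at most $(d+1)^k$ such sets. So some parity metric has mean squared error at least $\frac s2(d+1)^{-k}$.

When $w_i=1/\sqrt d$ and $s$ is bounded below, this is $e^{-O(\sqrt d\log d)}$, compared with the upper bound $e^{-\Omega(\sqrt d)}$ of Theorem 7.
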